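# Intersecting Finite Downsets of Natural Vectors: Algorithms and Reductions for Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antichain-based verification algorithms intersect two downsets by forming the meets of all pairs of maximal vectors, even when few of these meets survive. We ask in which dimensions this can be avoided. For two antichains of total size $N$ whose downsets have an intersection with $s$ maximal vectors, we give deterministic algorithms that run in time $N+s$ up to dimension 4, $N^{3/2}+s$ in dimensions 5 and 6, and $N^{5/3}+s$ in dimension 7. These bounds omit polylogarithmic factors, and a factor $N^{o(1)}$ in dimension 6. Reductions from clique detection match the exponents $3/2$ and $5/3$, as well as the trivial exponent 2 from dimension 8 on. Under the combinatorial clique hypothesis, this determines the optimal exponent of combinatorial algorithms in every fixed dimension.

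**Keywords:** Antichain algorithms · Output-sensitive algorithms · Fine-grained complexity

## 1 Introduction

Many fixed-point algorithms in verification and synthesis work with downward-closed subsets of $\mathbb N^k$, stored as antichains of maximal vectors [11]. Their basic operations are membership, union and intersection. Of these, only intersection creates new vectors, and it is the most expensive.

Cadilhac, Flügel, Pérez and Rao [5] analyze the three operations for lists, sharing trees and $k$-d trees. For antichains of sizes $m$ and $n$, their intersection bounds are $O(km^2n^2)$ and, with $k$-d trees, $O(k^2(mn)^{2-1/k})$. They remark that all known approaches compute the $mn$ pairwise meets. In fixed dimension, the maximal meets can be extracted in time $mn$ up to logarithmic factors [17], which is essentially optimal if all meets survive. But what if few do? *In which dimensions can one intersect two downsets without paying for all the meets, and at what cost?*

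Computational geometry offers partial answers. One can pass to the minimal vectors of the complements and back. This is near-linear for $k\le3$, but for $k\ge4$ the intermediate sets can have quadratic size [16]. Chan's algorithm for the volume of a union of orthants [7] gives the cardinality of the intersection with exponent $k/3$, but not its antichain. Listing direct dominances in the plane [15] resembles a special case of dimension 4. Covering problems close to ours arise in deciding whether a graph of boxes has diameter two [4,9]. The analogous question with sums in place of meets is studied in [13,14]. We know of no earlier algorithm for our problem, for any $k\ge4$, that is subquadratic whenever the output has linear size.

*Our contributions.* With $N=m+n$ and $s$ the output size, we compute the intersection in time $(N^{\alpha_k}+s)N^{o(1)}$ for every fixed $k$, where:

| $k$ | $\le4$ | 5 | 6 | 7 | $\ge8$ |
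|---|---|---|---|---|---|
| $\alpha_k$ | 1 | 3/2 | 3/2 | 5/3 | 2 |

The last column is the bound recalled above. We show that, under the combinatorial clique hypothesis, no entry can be lowered by a combinatorial algorithm. We do not rule out improvements by algebraic methods.

The main algorithmic tool is a way to cover an antichain by few boxes that other vectors rarely cut in two coordinates (Lemma 4). The main observation behind the lower bounds is that a single coordinate suffices to test equality. On the way, we obtain an elementary $O(kmn(m+n))$ algorithm for the case where $k$ is part of the input.

## 2 Preliminaries

Vectors are ordered componentwise. For a finite $V\subset\mathbb N^k$, we write $V{\downarrow}$ for its downward closure and $\lceil V\rceil$ for its antichain of maximal elements. The *meet* $a\sqcap b$ is the componentwise minimum, $e_i$ is the $i$-th unit vector, and $a_S$ is the restriction of $a$ to a set $S$ of coordinates. We write $a\gg b$ if $a_i>b_i$ for all $i$.

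A *box* $R$ is a product of integer intervals $R_i$. A *staircase* is a two-dimensional antichain sorted by its first coordinate. The elements of a staircase that lie in a given box are consecutive.

Fix nonempty antichains $A,B\subset\mathbb N^k$ of sizes $m$ and $n$, and let $N=m+n$. Our task is to compute $W=\lceil A{\downarrow}\cap B{\downarrow}\rceil$, whose size we call $s$. Every element of $W$ is a meet $a\sqcap b$ with $a\in A$ and $b\in B$ [11].

Replacing entries by their ranks, we may assume that they lie in $\{1,\dots,N\}$. Let $L=\lceil\log_2(N+1)\rceil$ and $U=\{0,\dots,2^L-1\}$. The *dyadic* intervals are those obtained from $U$ by repeated halving, and a box is dyadic if all its sides are. A vector of $U^d$ lies in $(L+1)^d$ dyadic boxes.

*Algorithm analysis.* We use a random-access machine. Unless stated otherwise, $k$ is fixed, and $\tilde O$ hides powers of $\log N$. We rely on two known results.

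**Proposition 1 (range trees [3, Ch. 5]).** *In fixed dimension, $M\le N^{O(1)}$ points can be preprocessed in time $\tilde O(M)$ so that one can count the points in a query box, or maximize a coordinate over them, in time $\tilde O(1)$. They can also be listed at a further cost of $\tilde O(1)$ each.*

In particular, membership in $V{\downarrow}$ costs $\tilde O(1)$ after preprocessing, and $\lceil V\rceil$ can be computed in time $\tilde O(|V|)$. Viewing boxes as points in twice the dimension, we can also count the stored boxes that contain a query point.

**Proposition 2 (Kaplan, Rubin, Sharir and Verbin [16]).** *For fixed $d\ge2$, the downward closure of $M$ vectors in $\mathbb N^d$ can be partitioned into $O(M^{\lfloor d/2\rfloor})$ boxes, in time $O(M^{\lfloor d/2\rfloor})$ up to powers of $\log M$.*

General position is no restriction here: adding distinct numbers from $(0,1)$ to the entries does not change which integer vectors are dominated.

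## 3 Product-based antichain algorithms

### 3.1 Recognizing maximal meets

For a set $S$ of coordinates with complement $T$, let
$$C_S=\{a-e_i\mid a\in A,\ i\in S\}\cup\{b-e_j\mid b\in B,\ j\in T\}.$$

**Lemma 1.** *A vector $w$ is in $W$ if and only if there are $S$, $a\in A$ and $b\in B$ such that $a_S\le b_S$, $b_T\le a_T$, and $w=(a_S,b_T)\notin C_S{\downarrow}$.*

*Proof.* An element $w$ of $A{\downarrow}\cap B{\downarrow}$ is maximal exactly when no $w+e_i$ belongs to this set. The condition $w\notin C_S{\downarrow}$ says that $w+e_i\notin A{\downarrow}$ for $i\in S$ and $w+e_j\notin B{\downarrow}$ for $j\in T$. This proves sufficiency.

Conversely, let $w=a\sqcap b\in W$ and $S=\{i\mid w+e_i\notin A{\downarrow}\}$. For $i\in S$ we have $w+e_i\not\le a$, so $a_i=w_i\le b_i$. For $j\in T$, maximality gives $w+e_j\notin B{\downarrow}$, so $b_j=w_j\le a_j$. ∎

The first sentence of the proof already helps with lists. For a meet $w$, the indices $i$ with $w+e_i\in A{\downarrow}$ are those with $w_i<a_i$ for some $a\in A$ above $w$. One scan of each list thus decides whether $w\in W$, and sorting removes duplicates.

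**Proposition 3.** *With $k$ part of the input, intersection can be computed with lists in time $O(kmn(m+n))$.*

### 3.2 Growing products

We treat the $2^k$ choices of $S$ separately. Fix one and write $C=C_S$, so that $|C|=O(N)$. Call a vector *covered* if it lies in $C{\downarrow}$. We build a range tree for $C$ once.

**Lemma 2.** *In time $\tilde O(N)$, one can compute distinct dyadic boxes $\beta$ and nonempty antichains $P_\beta\subseteq\beta_S$ and $Q_\beta\subseteq\beta_T$, each of size at most $N$ and of total size $\tilde O(N)$, with the following property. The uncovered vectors in $\bigcup_\beta P_\beta\times Q_\beta$ are exactly the vectors given by Lemma 1 for $S$.*

*Proof.* Let $I^-$ and $I^+$ be the lower and upper halves of a dyadic interval $I$, with $I^-=I^+=I$ for singletons. Then $x\le y$ if and only if $(x,y)\in I^-\times I^+$ for some dyadic $I$.

Let $A_\beta$ consist of the $a\in A$ with $a_i\in\beta_i^-$ for $i\in S$ and $a_j\in\beta_j^+$ for $j\in T$. Define $B_\beta$ with the signs exchanged. The pairs with $a_S\le b_S$ and $b_T\le a_T$ are exactly those in some $A_\beta\times B_\beta$. For the boxes where both sets are nonempty, put
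$$P_\beta=\lceil\{a_S\mid a\in A_\beta\}\rceil,\qquad Q_\beta=\lceil\{b_T\mid b\in B_\beta\}\rceil.$$
Taking maxima discards only covered vectors. Indeed, if $a,a'\in A_\beta$, $b\in B_\beta$ and $a_S<a'_S$, then $(a_S,b_T)\le a'-e_i$ for some $i\in S$. The same argument applies to $Q_\beta$. The bounds hold because each input vector lies in $\tilde O(1)$ dyadic boxes. ∎

It remains to list the uncovered vectors of each product. Since $P_\beta\times Q_\beta\subseteq\beta$, these lists have total length $\tilde O(s)$. The roles of $S$ and $T$ are now interchangeable. If $|S|\le1$, then $|P_\beta|=1$ and $\tilde O(N)$ membership queries suffice. Henceforth, $|S|,|T|\ge2$.

A vector $c$ *cuts* a box $R$ in coordinate $j$ if $\min R_j\le c_j<\max R_j$. A vector of $C$ is a *corner* of $R$ if it cuts $R$ in at least two of the coordinates of $R$. As in algorithms for Klee's measure problem [7,18], the other vectors can be summarized.

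Let $R$ be a box over $T$, and let $p\in U^S$. For $j\in T$, define
$$\theta^R_j(p)=\max\{c_j\mid c\in C,\ c_S\ge p,\ c_i\ge\max R_i\text{ for all }i\in T\setminus\{j\}\},$$
with $\max\emptyset=-1$. The vector $\theta^R(p)$ can be computed in time $\tilde O(1)$. For a box $R$ over $S$, we define $\theta^R(q)$ symmetrically.

**Lemma 3.** *Let $q\in R$. If $q\gg\theta^R(p)$, then every $c\in C$ above $(p,q)$ is a corner of $R$. Otherwise, $(p,q)$ is covered.*

*Proof.* If $q_j\le\theta_j^R(p)$, then the vector attaining the maximum lies above $(p,q)$. Conversely, suppose that $c\ge(p,q)$ is not a corner. As $c_i\ge\min R_i$ for all $i\in T$, there is a $j$ such that $c_i\ge\max R_i$ for all $i\in T\setminus\{j\}$. Hence $q_j\le c_j\le\theta_j^R(p)$. ∎

### 3.3 The intersection operation up to dimension four

Only the case $|S|=|T|=2$ remains. Here $P_\beta$ and $Q_\beta$ are staircases, and we view their product as a grid. We apply Lemma 3 to both $\beta_S$ and $\beta_T$. It shows that the covered cells form a union of rectangles: two per row, two per column, and one for each common corner of $\beta_S$ and $\beta_T$. A common corner lies in $\beta$, so there are $\tilde O(N)$ rectangles over all $\beta$.

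We sweep the rows of each grid. A segment tree with range addition and minimum stores how many rectangles cover each column, and in each row we list its zeros. This costs $\tilde O(1)$ per row, column, rectangle and listed cell.

**Theorem 1.** *For $k\le4$, intersection can be computed in time $\tilde O(N+s)$.*

## 4 Box-based antichain algorithms

In higher dimension, a common corner of $\beta_S$ and $\beta_T$ need not lie in $\beta$, and it may affect many products. We therefore subdivide further.

### 4.1 Growing boxes with few corners

Let $Z$ be a dyadic box over $d$ of the coordinates, numbered $1,\dots,d$. Let $u\ge1$, and let $C'\subseteq C$ be a set of $M$ vectors stored in a range tree. Within this subsection, only corners from $C'$ are counted. Write $M_{ij}$ for the number of vectors of $C'$ that cut $Z$ in both $i$ and $j$. For $d=4$, let
$$\Pi=M_{12}M_{34}+M_{13}M_{24}+M_{14}M_{23}.$$

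**Lemma 4.** *For each item below, there is a rule with the stated properties that assigns to every $x\in Z$, in time $\tilde O(1)$, a dyadic box $R$ with $x\in R\subseteq Z$.*

1. *For $d=2$: there are $\tilde O(1+M/u)$ assigned boxes, each with at most $u$ corners.*
2. *For $d=3$: the points of any one antichain receive $\tilde O(1+M/u)$ boxes, each with $O(u)$ corners.*
3. *For $d=4$: there are $\tilde O((1+M/u)^2)$ assigned boxes, each with $O(u)$ corners.*
4. *For $d=4$: each assigned box $R$ has a coordinate in which at most $3u$ of its corners cut it. Moreover, if $\kappa(R)$ is its number of corners, then $\sum_R(u+\kappa(R))=\tilde O(u+M+\Pi/u)$.*

*Proof.* Fix $x$. For a vector of *levels* $\lambda\in\{0,\dots,L\}^d$, let $R_\lambda$ be the dyadic box containing $x$ whose $i$-th side has length $\max(1,|Z_i|/2^{\lambda_i})$. We call a pair of coordinates $ij$:

- *heavy* at $\lambda$ if more than $u$ vectors of $C'$ cut $R_\lambda$ in both $i$ and $j$, and *light* otherwise;
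- *tight* at $\lambda$ if it is heavy after $\lambda_i$ and $\lambda_j$ are both lowered by one, where a level 0 stays 0.

The vector $\lambda$ is *light* if all pairs are, and then $R_\lambda$ has at most $\binom d2u$ corners. Raising levels preserves lightness, and a pair that includes a level $L$ is light. There are only $\tilde O(1)$ level vectors, so all choices below can be made with $\tilde O(1)$ counting queries.

Each vector cuts $\tilde O(1)$ dyadic $ij$-rectangles in both coordinates. Thus, over all $x$ and $\lambda$, heavy pairs $ij$ give $\tilde O(M_{ij}/u)$ distinct projections of $R_\lambda$. Tight pairs give projections obtained from these by halving each side at most once. We call them *tight rectangles*, and we have shown:
$$\text{there are }\tilde O(M_{ij}/u)\text{ tight }ij\text{-rectangles.}\tag{1}$$

For a coordinate $l$, let $\lambda^l$ have level 0 at $l$ and, at each $j\ne l$, the least level that makes $jl$ light.

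**Claim.** *Suppose that $d\ge3$ and $\lambda^1$ is light. After permuting the coordinates $2,\dots,d$, some light $\lambda$ satisfies one of the following.*

- *(a) Either $\lambda=0$, or some pair is tight and all levels outside it are 0.*
- *(b) $d=4$, and the pairs $14$ and $23$ are tight.*
- *(c) The pairs $12$, $13$ and $23$ are tight, $\lambda_2,\lambda_3>0$, and $\lambda_4=0$ if $d=4$.*

We prove the claim by following a path, in the spirit of Scarf's lemma [19]. Start at $\lambda^1$, and repeat the following while some $\lambda_j$ with $j\ne1$ is positive. If such a level can be lowered by one while keeping $1j$ light, lower it. Otherwise, raise $\lambda_1$ by one. The latter never happens at $\lambda_1=L$, so the walk terminates.

Throughout the walk, every pair $1j$ is light, and it is tight if $\lambda_j>0$. Initially this holds by minimality. When $\lambda_1$ is raised from $t-1$ to $t$, the pair $1j$ is heavy at levels $(t-1,\lambda_j-1)$ for each positive $\lambda_j$. This remains true as $\lambda_j$ decreases, which proves the invariant.

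Suppose that all visited vectors are light. The last one is either 0 or $(t,0,\dots,0)$, reached by lowering some $\lambda_j$ from 1. In the latter case $1j$ is still tight, so (a) holds in both.

Otherwise, let $\lambda$ be the predecessor of the first vector that is not light. The offending step lowers a level, say $\lambda_2$, and makes a pair avoiding coordinate 1 heavy, say $23$. So $12$ and $23$ are tight at $\lambda$. If $d=4$ and $\lambda_4>0$, we have (b). If not, we have (a) when $\lambda_3=0$ and (c) when $\lambda_3>0$. This proves the claim.

*Item 1.* Take a minimal light $\lambda$. Either it is 0 or its only pair is tight, so (1) applies.

*Items 2 and 3.* If $\lambda^1$ is light, take $\lambda$ from the claim. If not, take $\lambda$ minimal among the light vectors with $\lambda_1=0$, of which $(0,L,\dots,L)$ is one. Then $\lambda\ge\lambda^1$ with a strict inequality somewhere, say in coordinate 2. Lowering $\lambda_2$ keeps $12$ light, so by minimality another pair containing 2, say $23$, is tight. For $d=3$ this is case (a). For $d=4$, minimality also shows that $\lambda_4=0$ or some pair containing 4 is tight.

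For $d=4$, in every case, at most two tight pairs contain all coordinates of positive level. The box is then determined by at most two tight rectangles, and item 3 follows from (1).

For $d=3$, (1) bounds the number of boxes of case (a). For case (c), fix $\lambda$. The boxes assigned to an antichain form a set $G$ of cells of one grid, and no cell of $G$ exceeds another in all three coordinates. By the projection inequality of Engel, Mitsis, Pelekis and Reiher [10], $|G|$ is at most the sum of the sizes of its three planar projections.

We recall their argument. For $i=1,2,3$ in turn, delete the lowest remaining cell on each line in direction $i$. From a surviving cell, one could descend within $G$ in directions 3, 2 and 1, and reach a cell that is smaller in all coordinates. So no cell survives. Here all three projections consist of tight rectangles, and item 2 follows.

*Item 4.* Suppose first that some $\lambda^l$ is not light, and assign $R=R_{\lambda^l}$. The pairs containing $l$ are light, so at most $3u$ corners cut $R$ in $l$. Let $w(R)$ be the sum, over the three pairs $ij$ avoiding $l$, of the number of vectors cutting $R$ in both $i$ and $j$. Then $w(R)>u$, and so $u+\kappa(R)\le5w(R)$.

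Fix $l$ and such a pair $ij$, and let $h$ be the remaining coordinate. The $hl$-projection of $R$ is either $Z_h\times Z_l$ or tight. Hence each of the $M_{ij}$ relevant vectors is counted by $\tilde O(1+M_{hl}/u)$ boxes. It follows that $\sum_Rw(R)=\tilde O(M+\Pi/u)$.

Suppose now that all four vectors $\lambda^l$ are light, and take $\lambda$ from the claim. We show that case (c) also has two disjoint tight pairs. Since $\lambda$ is light and $\lambda_4=0$, we have $\lambda\ge\lambda^4$. The pair $23$ is heavy at $(\lambda_2-1,\lambda_3-1)$ and light at $(\lambda^4_2,\lambda^4_3)$. Therefore $\lambda_j=\lambda^4_j>0$ for some $j\in\{2,3\}$. The pair $j4$ is then tight, and so is its complement, which is $13$ or $12$.

By (1), these light vectors give $\tilde O(1+M/u+\Pi/u^2)$ boxes. Each has at most $6u$ corners, of which at most $3u$ cut it in any given coordinate. This proves item 4. ∎

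### 4.2 The intersection operation in dimensions five and seven

**Lemma 5.** *Suppose that $Q_\beta$ is partitioned into $r$ parts, each contained in a given box over $T$ with $O(u)$ corners. Then the $s_\beta$ uncovered vectors of $P_\beta\times Q_\beta$ can be listed in time*
$$\tilde O\big(|P_\beta|\,r+|Q_\beta|\,u^{\lfloor|S|/2\rfloor}+s_\beta\big).$$

*Proof.* Consider one part, with box $R$, and number its elements. For each element $q$, let
$$D_q=\{c_S\mid c\text{ is a corner of }R,\ c_T\ge q\}{\downarrow}.$$
Partition $D_q$ into boxes by Proposition 2, and tag each box with $q$ and its number. Build range trees for the tagged boxes and for the numbered elements.

By Lemma 3, $(p,q)$ is uncovered exactly when $q\gg\theta^R(p)$ and $p\notin D_q$. For a given $p$, we can count such $q$ within any range of numbers. We count the elements of the range with $q\gg\theta^R(p)$, and subtract the number of their boxes that contain $p$. The result is correct because the boxes of each $D_q$ are disjoint. Bisecting the ranges with a positive count lists all such $q$, at a cost of $\tilde O(1)$ for $p$ and $\tilde O(1)$ per listed vector. ∎

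We partition each $Q_\beta$ using Lemma 4 with $Z=U^T$, $C'=C$ and the following parameters.

| $k$ | Sizes of $S,T$ | Item | $u$ | $r$ | Cost per vector of $Q_\beta$ |
|---|---|---|---|---|---|
| 5 | 3, 2 | 1 | $N^{1/2}$ | $\tilde O(N^{1/2})$ | $\tilde O(N^{1/2})$ |
| 6 | 3, 3 | 2 | $N^{1/2}$ | $\tilde O(N^{1/2})$ | $\tilde O(N^{1/2})$ |
| 7 | 5, 2 | 1 | $N^{1/3}$ | $\tilde O(N^{2/3})$ | $\tilde O(N^{2/3})$ |
| 7 | 3, 4 | 3 | $N^{2/3}$ | $\tilde O(N^{2/3})$ | $\tilde O(N^{2/3})$ |

Up to exchanging $S$ and $T$, the table contains all remaining cases for $k=5$ and $k=7$. Summing the bound of Lemma 5 over $\beta$ gives the following.

**Theorem 2.** *Intersection can be computed in time $\tilde O(N^{3/2}+s)$ for $k=5$, and in time $\tilde O(N^{5/3}+s)$ for $k=7$.*

## 5 Cover-tree-based antichain algorithms

For $k=6$, the case $|S|=4$, $|T|=2$ remains. Lemma 5 would give the exponent $5/3$ here. To do better, we let the elements of a staircase share their preprocessing.

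### 5.1 Growing cover trees

An *item* is a pair $(c,I)$ of a vector and an interval of positions in $\{1,\dots,u\}$, where $u\le N$. It *blocks* $(p,t)$ if $p\le c$ and $t\in I$. The next lemma adapts the interval-cover technique of Chan et al. [8], including their use of a tree with large fan-out.

**Lemma 6.** *One can preprocess $M\le N^{O(1)}$ items with vectors in $U^3$ in time $(M+u)N^{o(1)}$ for the following queries. Given $p\in U^3$ and an interval $J$, list the $t\in J$ for which $(p,t)$ is not blocked. A query with $z$ answers takes time $(1+z)N^{o(1)}$.*

*Proof.* We first recall a standard fact. If $V\subseteq U^3$ has $g$ vectors, then $U^3\setminus V{\downarrow}$ has at most $2g+1$ minimal elements, and they can be computed in time $\tilde O(g+1)$.

To see this, insert the vectors by decreasing third coordinate. Maintain the staircase of minimal points of $\mathbb N^2$ that are not below the projection of an inserted vector. It starts with one point, and an insertion deletes consecutive points and creates at most two. Every minimal element of the complement projects to a point that appears on this staircase. Its third coordinate is one more than that of the vector deleting the point, or 0 if the point is never deleted. We keep the minimal candidates that lie in $U^3$.

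By reflection, the same fact holds for complements of upward closures in $U^3$. Complementing twice, we see that an intersection of downsets with $g_1,g_2,\dots$ maximal vectors has at most $1+2\sum_i(2g_i+1)$ maximal vectors. These can be computed in near-linear time.

Now let $h=\lceil\sqrt L\,\rceil$. Build a tree of height $h$ and fan-out at most $2^h$ whose leaves are the positions, in order. For each item $(c,I)$, write $I$ as a union of the ranges of $O(h2^h)$ nodes, and store $c$ at these nodes. Let $D_v$ be the downward closure of the vectors stored at $v$. Put $F_v=D_v$ at leaves, and elsewhere
$$F_v=D_v\cup\bigcap_{v'\text{ child of }v}F_{v'}.$$
Then $p\notin F_v$ exactly when some path from $v$ to a leaf has $p\notin D_{v'}$ at all its nodes $v'$.

We compute each $\lceil F_v\rceil$ bottom-up, together with a range tree for it. The total size $G_i$ of these antichains at height $i$ satisfies $G_i\le4G_{i-1}+O(Mh2^h+u)$. So the construction takes time $(M+u)2^{O(h)}=(M+u)N^{o(1)}$.

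A query descends from the root. It abandons a node $v$ if the range of $v$ misses $J$ or if $p\in F_v$. The leaves that are reached and not abandoned are exactly the answers. An expanded node whose range lies inside $J$ has an answer below it, and at most two other nodes per level are expanded. Thus the query makes $O((1+z)h2^h)$ membership tests. ∎

### 5.2 The intersection operation in dimension six

Let $\mu=\lceil\sqrt N\,\rceil$. Apply item 1 of Lemma 4 to $U^T$ and $C$, with threshold $\mu$. This yields $\tilde O(\sqrt N)$ rectangles $\gamma$, independent of $\beta$, each with at most $\mu$ corners. Split each $Q_\beta$ according to the assigned rectangle, and split each class into *chunks* of size $\mu$, with at most one smaller chunk. Every $Q_\beta$ has $\tilde O(\sqrt N)$ chunks.

*One chunk.* Consider a chunk $Q$ of size $u\le\mu$. It is a staircase in the box $\delta=\beta_T\cap\gamma$. Let $C'$ be the set of corners of $\delta$. They are also corners of $\gamma$, so $|C'|\le\mu$. Apply item 4 of Lemma 4 to $Z=\beta_S$ and $C'$, with threshold $u$. For each box $R$ assigned to a vector of $P_\beta$, create the following four-dimensional items, whose positions are the elements of $Q$:

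- for each $c\in C'$ that is a corner of $R$, the vector $c_S$ with the interval $\{q\in Q\mid q\le c_T\}$;
- for each $q\in Q$ and $i\in S$ with $\theta^R_i(q)\ge0$, the vector with $\theta_i^R(q)$ in coordinate $i$ and $\max U$ elsewhere, with the interval $\{q\}$.

Let $p\in R$ and $q\in Q$. By Lemma 3, applied to $\delta$ and to $R$, the vector $(p,q)$ is uncovered exactly when $q\gg\theta^\delta(p)$ and no item blocks $(p,q)$. The first condition selects an interval of $Q$.

By Lemma 4, there is a coordinate $l$ in which at most $3u+u$ items cut $R$. So $R_l$ splits into at most $4u+1$ intervals, on each of which the set of items with $c_l\ge p_l$ is constant. For each interval, we build the structure of Lemma 6 for this set, on the other three coordinates. Over all $R$, this takes time
$$N^{o(1)}\sum_Ru\,(u+\kappa(R))\le(u\mu+\Pi)N^{o(1)}.$$
Each $p\in P_\beta$ then needs one box assignment and one query for this chunk.

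*All chunks.* There are $\tilde O(N^{3/2})$ assignments and queries, with $\tilde O(s)$ answers in total. The terms $u\mu$ sum to $\tilde O(N^{3/2})$. For a full chunk we have $\Pi\le3\mu^2=3u\mu$, so it remains to sum $\Pi$ over the smaller chunks. There is at most one for each pair $(\beta,\gamma)$.

Each product in $\Pi$ counts ordered pairs $(c,c')$ of corners of $\gamma$. For such a pair, $c_T\in\beta_T$, and each side of $\beta_S$ contains the corresponding entry of $c$ or of $c'$. Hence, given $\gamma$, $c$ and $c'$, only $\tilde O(1)$ dyadic boxes $\beta$ count this pair. The sum is therefore $\tilde O(\sqrt N\mu^2)=\tilde O(N^{3/2})$.

Together with the case $|S|=|T|=3$ from Section 4.2, this proves the following.

**Theorem 3.** *For $k=6$, intersection can be computed in time $(N^{3/2}+s)N^{o(1)}$.*

## 6 Reductions from clique detection

### 6.1 Encoding pairs as meets

Let $X$ and $Y$ be finite sets, each equipped with one or more linear orders, with a constant number $\rho$ of orders in total. We are given a list of *forbidden products* $I\times J$, where $I$ is an interval in one of the orders on $X$, and $J$ is an interval in one of the orders on $Y$. Optionally, all elements carry positive integer labels. A pair $(x,y)$ is *good* if it lies in no forbidden product and, when labels are present, its two labels agree.

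We use the familiar encoding of an order by two opposite coordinates [4], and of non-edges by boxes [6]. The saving is that labels need only one coordinate.

**Lemma 7.** *In near-linear time, one can construct antichains $A,B$ and a set $F$, all of size linear in $|X|+|Y|$ plus the number of forbidden products, such that $W\setminus F$ has exactly one vector for each good pair. The dimension is $2\rho$ without labels, and $2\rho+1$ with labels.*

*Proof.* Let $K$ exceed $|X|$, $|Y|$ and all labels. Encode the interval of positions $[i,j]$ by $(j,K-i)$, and a position $i$ as $[i,i]$. The code of a position is below the code of an interval exactly when the position belongs to the interval. Give each order its own two coordinates.

For $x\in X$, let $a_x$ hold the codes of its positions in the orders on $X$, and $K$ in the coordinates for $Y$. Define $b_y$ symmetrically. For each forbidden product, put into $F$ the vector that holds the codes of its two intervals, and $K$ elsewhere.

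If there are labels, append them to $a_x$ and $b_y$ as coordinate $k$, append $K$ to the vectors of $F$, and add all vectors $a_x-e_k$ and $b_y-e_k$ to $F$. We have $a_x\sqcap b_y\le a_{x'}-e_k$ exactly when $x'=x$ and the label of $y$ is smaller than that of $x$. The vectors $b_y-e_k$ detect the opposite inequality.

In both variants, the meets $a_x\sqcap b_y$ are pairwise incomparable, and those outside $F{\downarrow}$ correspond to the good pairs. Put $A=\lceil\{a_x\mid x\in X\}\cup F\rceil$ and $B=\lceil\{b_y\mid y\in Y\}\cup F\rceil$. By distributivity, $W=\lceil\{a_x\sqcap b_y\mid x\in X,\ y\in Y\}\cup F\rceil$, which proves the lemma. ∎

**Theorem 4.** *Suppose that intersection in dimension $k$ can be computed in time $O((N+s)^\alpha)$, where $\alpha\ge1$. Consider graphs with $\nu$ vertices, none isolated, and edge set $E$.*

1. *If $k\ge5$, a triangle can be detected in time $\tilde O(|E|^\alpha)\le\tilde O(\nu^{2\alpha})$.*
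2. *If $k\ge7$, a 5-clique can be detected in time $\tilde O(\nu^{3\alpha})$.*
3. *If $k\ge8$, a 4-clique can be detected in time $\tilde O(\nu^{2\alpha})$.*

*Proof.* In each case we build an instance of Lemma 7 whose good pairs are the ordered cliques. Unused coordinates are set to 0.

1. Let $X=Y$ be the set of ordered edges $(v,z)$, sorted by $v$ and labelled by $z$. For each vertex $v$, let $I_v$ be the interval of edges starting at $v$. Forbid $I_v\times J$ for each maximal interval $J$ of edges that start at non-neighbours of $v$, counting $v$ itself as a non-neighbour. There are at most $\deg(v)+1$ such intervals. The size is $O(|E|)$ and the dimension is 5.

2. Let $X$ and $Y$ consist of the ordered triangles, written $(v_1,v_2,z)$ and $(w_1,w_2,z')$ and labelled by their last vertex. Give $X$ two orders, by $v_1$ and by $v_2$, and sort $Y$ by $(w_1,w_2)$. For $i=1,2$ and each triple $(v,w,w')$ that is not a triangle, forbid $\{v_i=v\}\times\{(w_1,w_2)=(w,w')\}$. The size is $O(\nu^3)$ and the dimension is 7.

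3. Let $X$ and $Y$ consist of the ordered edges $(v_1,v_2)$ and $(w_1,w_2)$, with one order per endpoint and no labels. For $i,j\in\{1,2\}$ and all non-adjacent or equal $v,w$, forbid $\{v_i=v\}\times\{w_j=w\}$. The size is $O(\nu^2)$ and the dimension is 8.

If there is no clique, then $s\le|F|$. We run the intersection algorithm for the time it is allowed on such outputs. A clique exists exactly when the algorithm exceeds this time or returns a vector outside $F$. ∎

### 6.2 Discussion

The *combinatorial clique hypothesis* states that, for $h\ge3$ and $\varepsilon>0$, no combinatorial algorithm detects $h$-cliques in time $O(\nu^{h-\varepsilon})$ (see [1,6]). As usual, "combinatorial" is an informal term that excludes algebraic techniques such as fast matrix multiplication. Our algorithms and reductions use none. The following table therefore gives the optimal exponent of combinatorial algorithms under this hypothesis.

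| Dimension | Running time | A smaller exponent would give |
|---|---|---|
| $\le4$ | $\tilde O(N+s)$ | (impossible) |
| 5 | $\tilde O(N^{3/2}+s)$ | triangles in time $O(\nu^{3-\varepsilon})$ |
| 6 | $(N^{3/2}+s)N^{o(1)}$ | triangles in time $O(\nu^{3-\varepsilon})$ |
| 7 | $\tilde O(N^{5/3}+s)$ | 5-cliques in time $O(\nu^{5-\varepsilon})$ |
| $\ge8$ | $\tilde O(N^2)$, from all meets | 4-cliques in time $O(\nu^{4-\varepsilon})$ |

The restriction to combinatorial algorithms matters. Matrix multiplication does speed up clique detection, and algebraic methods have recently refuted several other hardness hypotheses [2,12]. Theorem 4 itself assumes no hypothesis and applies to all algorithms. For instance, any extension of Theorem 1 to dimension 5 would detect triangles in time near-linear in the number of edges.

## 7 Conclusion

We showed that two downsets can be intersected without forming all meets in every dimension up to seven. Under the combinatorial clique hypothesis, our exponents are optimal among combinatorial algorithms, and such algorithms cannot improve polynomially on forming all meets from dimension eight on.

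We have not implemented these algorithms, and their hidden factors are large. For the high-dimensional instances reported in [5], Proposition 3 is the more plausible candidate for experiments. It remains open whether the factor $N^{o(1)}$ in dimension six can be made polylogarithmic, and whether algebraic methods give subquadratic time for small outputs in every fixed dimension.
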